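# Exact Asymptotics for Bayesian Variable Selection With *g* Priors and Gaussian Designs

Claude

*Autonomous unpublished manuscript*

We determine how *g*-prior variable selection behaves when the expected model size is a fixed fraction, less than 1, of the sample size $n$. The design is Gaussian, and the data are generated from a Bernoulli model prior and a *g* prior with fixed $g$. For any number $p$ of predictors and any nonsingular covariance among them, the log posterior probability of the true model is given, up to $o(n)$, by a one-dimensional minimization involving only the population design. When this minimization has a limit, its solution gives the exact limiting loss of model averaging for all but countably many $g$. For those $g$, independent predictors, and $p$ proportional to $n$, we also find the limiting distribution of the inclusion probabilities. In the same setting the hyper-*g*, hyper-*g/n*, and local and global empirical Bayes procedures attain the optimal loss with all hyperparameters unknown, whereas the Zellner–Siow posterior overestimates $g$. With independent predictors the limiting loss is continuous in $g$ if $\lim p/n\le1$. For every larger finite ratio it has a jump for some model priors.

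KEY WORDS: Bayesian model averaging; Empirical Bayes; Hyper-*g* prior; Inclusion probability; Mutual information; Phase transition.

## 1. INTRODUCTION

Consider a response $Y\sim N(\mu,I_n/\phi)$ and an $n\times p$ matrix $X$ of candidate predictors. A vector $\gamma\in\{0,1\}^p$ with $p_\gamma$ ones specifies the model $\mathcal M_\gamma$, under which $\mu$ lies in the span of the selected columns. Writing $P_\gamma$ for the projection onto that span, Zellner's (1986) *g* prior is

$$\mu\mid X,\phi,\mathcal M_\gamma\sim N(0,gP_\gamma/\phi).\tag{1}$$

Liang, Paulo, Molina, Clyde, and Berger (2008) studied priors on $g$ and compared them with the empirical Bayes (EB) approach of George and Foster (2000). Their asymptotic theory holds $p$ fixed, and under it all of these procedures predict consistently. They therefore compared losses by simulation, drawing the coefficients from (1). Their findings differed from those of Cui and George (2008), who took $p=n$, and they called for a theory covering $p$ near $n$.

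Later theory for *g* priors has mostly concerned consistency. Bayes factors between two large models were studied by Berger, Ghosh, and Mukhopadhyay (2003) and Wang and Maruyama (2016), and estimation within one large model by Sparks, Khare, and Ghosh (2015). Conditions for identifying the true model were given by Shang and Clayton (2011), Moreno, Girón, and Casella (2015), and Yang, Wainwright, and Jordan (2016). Consistency results do not describe a problem with many moderate effects, in which the posterior remains spread over exponentially many models.

Exact limits are known for priors under which the coefficients are independent of each other and of the design. They were predicted by the replica method (Guo and Verdú 2005) and proved for independent Gaussian predictors by Reeves and Pfister (2019) and Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019). Fan, Ko, Loureiro, Lu, and Shen (2025) treated EB for smooth independent priors under a log-Sobolev condition. Sáenz and Sur (2026) obtained posterior marginals for strongly log-concave independent priors. These results do not cover (1), whose coefficients depend on each other and on $X$. Obuchi, Nakanishi-Ohno, Okada, and Kabashima (2018) gave a nonrigorous analysis of the related problem of subset least squares.

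In this article we obtain exact limits for the *g* prior itself, assuming a Gaussian design and data generated from (1). The main finding is that, however the predictors are correlated, the effect of sampling the design is summarized by a single number $g_*\le g$. If $k$ is the expected model size and $\phi=1$, the squared error of Bayesian model averaging (BMA) is, to first order,

$$\frac g{1+g}\left\{k+(n-k)\frac{g-g_*}{1+g}\right\}.\tag{2}$$

The first term is the loss when the model is known, and the second is the cost of model uncertainty. Formula (2) requires a convergence condition, which always holds along subsequences, and it excludes at most countably many $g$.

The proof first removes the dependence of the prior on the design by a change of measure. It then uses a row-by-row version of the adaptive interpolation of Barbier and Macris (2019); see also Mourrat (2020). The treatment of inclusion probabilities uses the cavity method (Talagrand 2011).

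Section 2 specifies the setting. Section 3 treats arbitrarily correlated predictors. Section 4 obtains inclusion probabilities for independent predictors and identifies the role of the boundary $p=n$. Section 5 compares mixtures of *g* priors with EB, again for independent predictors, and Section 6 discusses limitations. The longer proofs are in the appendixes.

## 2. THE SETTING

### 2.1 Sampling Scheme

The following assumptions hold throughout.

- The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.
- The $\gamma_j$ are independent Bernoulli$(\omega)$ variables, independent of $X$. The expected model size $k=\omega p$ satisfies $k/n\to\kappa\in(0,1)$.
- The mean follows (1) with a fixed $g>0$, and $\phi=1$. Hence $Y\mid X,\gamma\sim N(0,I_n+gP_\gamma)$.

Otherwise $p$, $\omega$, and $\Sigma$ may depend on $n$ arbitrarily. An intercept with a flat prior can be removed by centering and rotating, after which $n$ is the sample size minus 1.

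Write $s=g/(1+g)$, and let $e_\delta=(I_n-P_\delta)Y$ be the residual vector of a model $\delta$. Until Section 5 the posterior uses the true $(g,\omega,\phi)$, and conditioning on $X$ is implicit. The BMA estimate and the inclusion probabilities are

$$\hat\mu=s\sum_\delta p(\mathcal M_\delta\mid Y)P_\delta Y,\qquad \hat\gamma_j=\Pr(\gamma_j=1\mid Y).$$

### 2.2 The Population Problem

Let $S_\gamma\subset\mathbb R^p$ be the span of the columns of $\Sigma^{1/2}$ selected by $\gamma$, and let $\Pi_\gamma$ be the projection onto it. In the *population problem* at level $h\ge0$ one observes

$$W\mid\gamma\sim N(0,I_p+h\Pi_\gamma).$$

This is *g*-prior selection with the fixed design $\Sigma^{1/2}$ and with $g=h$. Let $\mathcal I_n(h)$ be the mutual information between $\gamma$ and $W$.

We use the identity of Guo, Shamai, and Verdú (2005). For a square-integrable vector $V$ and independent standard normal noise $\xi$, the derivative in $h$ of the mutual information between $V$ and $\sqrt hV+\xi$ is half the minimum mean squared error (MMSE) for estimating $V$. When $V\mid\gamma\sim N(0,\Pi_\gamma)$, that information is $\mathcal I_n(h)+\frac k2\log(1+h)$. Also, $\mathcal I_n$ is nondecreasing, because a lower level can be simulated from a higher one. Thus $0\le\mathcal I_n'\le k/2$.

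### 2.3 Conventions

A sequence of events is *negligible* if its probabilities are eventually at most $e^{-cn}$ for some $c>0$. We write $U_n=o_e(a_n)$ if $\{|U_n|>\epsilon a_n\}$ is negligible for every $\epsilon>0$. The symbols $c$ and $C$ denote positive constants that may change from line to line. Two facts are used repeatedly.

**(F1)** If $U_n=o_e(1)$ and $EU_n^2$ grows at most polynomially, then $E|U_n|\to0$ and every conditional expectation of $|U_n|$ is $o_e(1)$. This follows from the Cauchy–Schwarz and Markov inequalities.

**(F2)** Given the data, the true parameter and independent posterior draws are independent and identically distributed.

If $k$ is an integer, then $\Pr(p_\gamma=k)\ge cn^{-1/2}$. All $o_e$ statements then also hold with the true model size fixed at $k$.

## 3. ARBITRARILY CORRELATED PREDICTORS

### 3.1 Posterior Probability of the True Model

Let $\Lambda(t)=t-1-\log t$, and define

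$$J_n(g)=\min_{0\le h\le g}\left\{\mathcal I_n(h)+\frac{n-k}2\,\Lambda\!\left(\frac{1+h}{1+g}\right)\right\}.\tag{3}$$

The expression in braces increases for $h>g$, so the upper limit on $h$ may be relaxed.

**Theorem 1.** Under the assumptions of Section 2.1, the true model satisfies

$$\log\frac{p(\mathcal M_\gamma\mid Y)}{p(\mathcal M_\gamma)}=J_n(g)+o_e(n).$$

Equivalently, the marginal likelihood averaged over all $2^p$ models satisfies

$$\log p(Y\mid X)=-\frac n2\log(2\pi e)-\frac k2\log(1+g)-J_n(g)+o_e(n).\tag{4}$$

The proof is in Appendix A. The theorem places no bound on $p/n$ or on the condition number of $\Sigma$.

### 3.2 Loss of Model Averaging

Now assume that

$$\mathcal I_n(h)/n\to\mathcal I(h)\quad\text{for every }h\ge0.\tag{5}$$

The bound on $\mathcal I_n'$ shows that every subsequence has a further subsequence satisfying (5), and that the convergence is locally uniform. Hence $J_n(g)/n$ converges to

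$$J(g)=\min_{h\ge0}\left\{\mathcal I(h)+\frac{1-\kappa}2\,\Lambda\!\left(\frac{1+h}{1+g}\right)\right\}.\tag{6}$$

Call $g$ *regular* if the minimizer is unique, and denote it by $g_*$.

The only term in (6) that couples $h$ and $g$ is a positive multiple of $(1+h)/(1+g)$. Adding the optimality inequalities at $g<g'$ therefore shows that every minimizer at $g$ is at most every minimizer at $g'$. It follows that all but countably many $g$ are regular.

**Theorem 2.** Assume (5), and let $g$ be regular. Then

$$\|\hat\mu-\mu\|^2=s\left\{k+(n-k)\frac{g-g_*}{1+g}\right\}+o_e(n).\tag{7}$$

For two independent posterior draws $\delta,\delta'$,

$$\|e_\delta\|^2=n-k+o_e(n),\qquad e_\delta^Te_{\delta'}=(n-k)\frac{g_*}g+o_e(n).\tag{8}$$

By (F1), expression (2) is also the Bayes risk up to $o(n)$, so no estimator has a smaller limiting expected loss. By (8), $g_*/g$ is the limiting correlation between the residuals of two models drawn from the posterior.

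The proof uses a lemma that is needed again in Appendix A.

**Lemma 1.** Let $V$ be a random vector with $\|V\|^2=n+o_e(n)$, and let $\mathcal D$ be any data. Put $W_t=tV+\xi$, where $\xi$ is standard normal and independent of $(V,\mathcal D)$, and define

$$F(t)=\log\int\exp(tW_t^Tx-t^2\|x\|^2/2)\Pr(V\in dx\mid\mathcal D).$$

Suppose that $F(t')=nf(t')+o_e(n)$ for each $t'>0$, and that $f$ is differentiable at $t>0$. Then a posterior draw $V'$ given $(\mathcal D,W_t)$ satisfies $V^TV'=nf'(t)/t+o_e(n)$.

*Proof.* Fix $t'>0$. Given $(V,\xi,\mathcal D)$, the quantity $e^{F(t')-F(t)}$ is the expectation of $e^H$, where

$$H=t'(t'-t)V^TV'+(t'-t)W_t^TV'-(t'^2-t^2)\|V'\|^2/2.$$

Markov's inequality gives $H\le F(t')-F(t)+o_e(n)$. By (F2), $W_t^TV'=tn+o_e(n)$ and $\|V'\|^2=n+o_e(n)$. Therefore

$$t'(t'-t)V^TV'\le n\{f(t')-f(t)+(t'-t)^2/2\}+o_e(n).$$

Taking $t'$ close to $t$ on each side proves the claim. ∎

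*Proof of Theorem 2.* Apply Lemma 1 with $\mathcal D=X$, $t=\sqrt{g\kappa}$, and $V=\mu/t$. The law of $(V,X)$ does not depend on $g$. Since $\|Y\|^2=n(1+g\kappa)+o_e(n)$, equation (4) gives

$$f(t)=\frac\kappa2\{g-\log(1+g)\}-J(g),\qquad g=t^2/\kappa.$$

At a regular $g$, the envelope theorem gives $J'(g)=(1-\kappa)(g-g_*)/\{2(1+g)^2\}$. A posterior draw $\mu'$ therefore satisfies $\mu^T\mu'=nQ+o_e(n)$, where

$$Q=\kappa gs-(1-\kappa)s\frac{g-g_*}{1+g}.$$

By (F1) and (F2), both $\mu^T\hat\mu$ and $\|\hat\mu\|^2$ equal $nQ+o_e(n)$. Together with $\|\mu\|^2=n\kappa g+o_e(n)$, this proves (7).

Given a drawn model $\delta$, the drawn mean is $sP_\delta Y+\sqrt sP_\delta\xi'$ with fresh standard normal noise $\xi'$. Hence $s^2Y^TP_\delta P_{\delta'}Y=nQ+o_e(n)$. By (F2), $\|P_\delta Y\|^2=n\kappa(1+g)+o_e(n)$. Expanding $\|e_\delta\|^2$ and $e_\delta^Te_{\delta'}$ now gives (8). ∎

## 4. INDEPENDENT PREDICTORS

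In Sections 4 and 5 we assume in addition that

$$\Sigma=I_p,\qquad\omega\in(0,1)\text{ is fixed},\qquad p/n\to\lambda=\kappa/\omega.\tag{9}$$

The ratio $\lambda$ may exceed 1.

### 4.1 The Effective Shrinkage Factor

The population problem now consists of $p$ copies of a scalar problem. In it, $\Gamma$ is Bernoulli$(\omega)$, $\vartheta\mid\Gamma\sim N(0,\Gamma)$, and $W=\sqrt h\,\vartheta+\xi$. Put $u=h/(1+h)$. The scalar inclusion probability $\zeta=\zeta_u(W)$ satisfies

$$\frac{\zeta_u(w)}{1-\zeta_u(w)}=\frac\omega{1-\omega}\sqrt{1-u}\;e^{uw^2/2}.$$

The MMSE for $\vartheta$ is $\omega\{1-\psi(u)\}$, where

$$\psi(u)=\frac{u(1-u)}\omega E(\zeta^2W^2).$$

Because $E(\zeta W^2)=\omega/(1-u)$, we have $\psi(u)<u$ on $(0,1)$. Because the MMSE is at most $1/h$, we have $\psi(u)\to1$ as $u\to1$.

Condition (5) holds, and the identity in Section 2.2 gives $\mathcal I'(h)=\kappa\{u-\psi(u)\}/2$. The objective in (6) thus has derivative $\{u-\kappa\psi(u)-(1-\kappa)s\}/2$ in $h$. This is negative at $h=0$ and positive at $h=g$. So every minimizer $g_*$ lies in $(0,g)$, and $s_*=g_*/(1+g_*)$ solves

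$$s_*=(1-\kappa)s+\kappa\psi(s_*).\tag{10}$$

For example, with $p=n$ and uniform prior model probabilities, the equation is $2s_*=s+\psi(s_*)$.

### 4.2 Inclusion Probabilities

In aggregate, the inclusion probabilities behave like those of an orthogonal design with $g$ replaced by $g_*$.

**Theorem 3.** Assume (9), and let $g$ be regular. Let $(\Gamma,W)$ follow the scalar problem at level $g_*$. For every continuous $f$ on $\{0,1\}\times[0,1]$,

$$\frac1p\sum_{j=1}^pf(\gamma_j,\hat\gamma_j)=Ef\{\Gamma,\zeta_{s_*}(W)\}+o_e(1).$$

The proof is in Appendix B. Since $\zeta_{s_*}(W)$ has no atoms, the theorem gives the error rates of the median probability model $\{j:\hat\gamma_j>1/2\}$. In the limit this model contains a fraction $2\Phi(-z_*)$ of the inactive predictors and a fraction $2\Phi(-z_*/\sqrt{1+g_*})$ of the active ones. Here $\Phi$ is the standard normal distribution function, and $z_*\ge0$ is given by

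$$z_*^2=\max\left\{0,\ \frac1{s_*}\log\frac{(1+g_*)(1-\omega)^2}{\omega^2}\right\}.$$

### 4.3 The Boundary $p=n$

Jumps in the Bayes risk are known for independent priors (Barbier et al. 2019). For the *g* prior we can say exactly which ratios $p/n$ admit them.

**Theorem 4.** Assume (9).

(a) If $\lambda\le1$, then (10) has a unique solution for every $\omega$ and $g$. Every $g$ is regular, and $g_*$ and the limiting loss are continuous in $g$.

(b) If $\lambda>1$, then for every $\omega<1/\lambda$ sufficiently close to $1/\lambda$ there is a value of $g$ at which $g_*$ jumps upward and the limiting loss jumps downward.

*Proof.* For (a), it suffices to show that $\omega\psi'(u)<1$. Then $\kappa\psi'=\lambda\omega\psi'<1$, so $u-\kappa\psi(u)$ is strictly increasing.

The derivative in $h$ of a scalar MMSE is $-E\{\operatorname{var}(\vartheta\mid W)^2\}$ (Guo, Wu, Shamai, and Verdú 2011). Put $A=u\zeta W^2$. Direct calculation gives

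$$(1+h)\operatorname{var}(\vartheta\mid W)=1-(1-\zeta)(1-A).$$

Since $du/dh=(1+h)^{-2}$, it follows that $\omega\psi'(u)=E\{1-(1-\zeta)(1-A)\}^2$.

Let $E_0$ denote expectation under $W\sim N(0,1)$. Then $E\{(1-\zeta)f(W)\}=(1-\omega)E_0f(W)$ for integrable $f$. Also $E_0(1-A)=E_0\{W^2(1-u\zeta)\}\ge E_0\{W^2(1-\zeta)\}$. Hence

$$\frac{1-\omega\psi'(u)}{1-\omega}=E_0\{2(1-A)-(1-\zeta)(1-A)^2\}\ge E_0(1-\zeta)\cdot\tilde E\{2W^2-(1-A)^2\},\tag{11}$$

where $\tilde E$ refers to the density proportional to $e^{-w^2/2}\{1-\zeta_u(w)\}$.

Because $\zeta'=uw\zeta(1-\zeta)$, integration by parts gives $\tilde Ef'=\tilde E\{fW(1+u\zeta)\}$. The choices $f=W$ and $f=WA$ yield

$$\tilde E(W^2+A)=1,\qquad 2\tilde EA^2+(1-u)\tilde E(AW^2)=3\tilde EA.$$

Since $0\le A\le W^2$, the first identity gives $\tilde EA\le1/2$, and the second then gives $\tilde EA^2\le3/4$. The last factor in (11) equals $1-\tilde EA^2$, which is positive. This proves (a).

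For (b), first compute $\psi$ with $\omega=1/\lambda$. The function $u-\psi(u)$ is positive and tends to 0 as $u\to1$, so it is larger at some $u_1$ than at some $u_2>u_1$. By continuity, the same holds for $u-\kappa\psi(u)$ when $\omega$ is slightly smaller and $\kappa=\lambda\omega$.

Suppose that every $g$ were regular for such an $\omega$. Then $s_*$ would be continuous and nondecreasing in $g$. It tends to 0 as $g\to0$. It tends to 1 as $g\to\infty$, because the bound $J(g)\le\mathcal I(g)\le\lambda\log2$ keeps $(1+g_*)/(1+g)$ away from 0. Thus $s_*$ would take the value $u_1$ and later the value $u_2$, contradicting (10).

Some $g$ therefore has two minimizers. The ordering of minimizers noted after (6) gives the jump in $g_*$, and (7) gives the jump in the loss. ∎

## 5. MIXTURES OF *g* PRIORS AND EMPIRICAL BAYES

We now treat $g$, $\omega$, and $\phi$ as unknown. Let $R_\delta^2=\|P_\delta Y\|^2/\|Y\|^2$. With the prior $1/\phi$ and with $h$ in place of $g$, the null-based Bayes factor is

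$$B(\delta,h)=(1+h)^{(n-p_\delta)/2}\{1+h(1-R_\delta^2)\}^{-n/2},\qquad p_\delta<n.$$

Both fully Bayes and EB procedures produce a distribution of the form

$$\nu(\delta,dh)=\hat p(\delta)B(\delta,h)\hat\pi_\delta(dh)/\hat M.$$

Here $\hat M$ is the normalizing constant and $\hat\pi_\delta$ is a probability measure on $[0,\infty)$. The model weights satisfy $0\le\hat p(\delta)\le\binom p{p_\delta}^{-1}$ and vanish when $p_\delta\ge n$. Both $\hat p$ and $\hat\pi_\delta$ may depend on the data. The resulting estimate is

$$\hat\mu_\nu=\sum_\delta\int\frac h{1+h}P_\delta Y\,\nu(\delta,dh).$$

We require that, for some $\kappa_1\in(\kappa,1)$ and some deterministic $o(n)$ term,

$$\hat M\ge e^{-o(n)}\sum_{p_\delta\le\kappa_1n}p(\mathcal M_\delta)B(\delta,g).\tag{12}$$

This covers the hyper-*g* and hyper-*g/n* priors, whose densities are proportional to $(1+h)^{-a/2}$ and $(1+h/n)^{-a/2}$ for a fixed $a>2$. Indeed,

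$$|\partial\log B/\partial\log(1+h)|\le n/2,\tag{13}$$

and both priors give $[g,g+1/n]$ mass at least $cn^{-2}$. Local and global EB satisfy (12) because they maximize over $h$, separately for each model or jointly for all models.

Each of the four procedures may be combined with the true $\omega$, a uniform prior on $\omega$, or maximization of the marginal likelihood over $\omega$. For the uniform prior, the model weights are at least $p(\mathcal M_\delta)/(p+1)$. All these procedures are scale equivariant, so generating the data with $\phi=1$ loses no generality.

**Theorem 5.** Assume (9), and let $g$ be regular.

(a) Under (12), $\nu(|h-g|>\epsilon)=o_e(1)$ for every $\epsilon>0$, and

$$\|\hat\mu_\nu-\hat\mu\|^2=o_e(n),\qquad\sum_j\{\nu(\delta_j=1)-\hat\gamma_j\}^2=o_e(n).$$

In particular, the procedure has the optimal loss (7), and its inclusion probabilities obey Theorem 3.

(b) Let $\hat\pi_\delta$ be the Inv-Gamma$(1/2,n/2)$ prior corresponding to Zellner and Siow (1980), with either the true $\omega$ or a uniform prior on $\omega$. Then there is a $d>0$ such that $\nu(h\le g+d)=o_e(1)$.

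The proof is in Appendix C. Part (a) shows that, under (9), the difference in loss between the hyper-*g* and EB procedures is $o_e(n)$, even when $p\ge n$. Part (b) arises because the Zellner–Siow density contains the factor $e^{-n/(2h)}$, which varies on the same exponential scale as the likelihood.

## 6. DISCUSSION

For data generated from a *g* prior with a Gaussian design, formula (3) reduces a sum over $2^p$ models with a random design to the population problem and one scalar minimization. With independent predictors, the loss and the selection error rates require only one-dimensional integrals. In that setting the hyper-*g* priors and EB learn $g$, and the Zellner–Siow prior does not. We have not determined how much loss, if any, this costs the Zellner–Siow procedure.

The results average over coefficients drawn from (1). They do not cover an arbitrary fixed coefficient vector or a non-Gaussian design. Theorems 3–5 are proved only for independent predictors. They also exclude the null and full models, where EB and fully Bayes answers can differ substantially (Scott and Berger 2010). For general $\Sigma$, evaluating $\mathcal I_n$ may itself be difficult. Finally, the theorems concern the exact posterior and give no guarantee for a stochastic search that approximates it.

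## APPENDIX A: PROOF OF THEOREM 1

### A.1 A Model With Independent Rows

Let $\mathbb P$ be the law in Section 2.1, and put $Z=X\Sigma^{-1/2}$. Define a second law $\mathbb Q$ as follows. Draw $\gamma$ as before, and draw $v$ uniformly from the unit sphere of $S_\gamma$, using a fixed unit vector if $\gamma$ is empty. Given these, the rows of $Z$ are independent $N(0,I_p-\kappa vv^T)$ vectors, and

$$Y\mid Z,v\sim N\big(\sqrt{g\kappa/(1-\kappa)}\,Zv,\ I_n\big).$$

**Lemma A.1.** Events determined by $(Z,Y)$ that are negligible under $\mathbb Q$ are negligible under $\mathbb P$. Under $\mathbb P$, the log ratio of the two densities of $(Z,Y)$ is $o_e(n)$.

*Proof.* Work under $\mathbb P$ on the event $1\le p_\gamma<n$, whose complement is negligible. Write $\mu=Z\theta$ with $\theta\in S_\gamma$, and set $v=\theta/\|\theta\|$. Let $A$ be the matrix of the form $x\mapsto\|Zx\|^2$ in an orthonormal basis of $S_\gamma$. Given $\gamma$, it is a standard Wishart matrix with $n$ degrees of freedom, and $\theta\mid Z,\gamma\sim N(0,gA^{-1})$.

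Consequently, given $\gamma$, the pair $(v,Z)$ has density

$$|A|^{1/2}\|Zv\|^{-p_\gamma}\tag{A.1}$$

relative to the product of the uniform and standard normal laws. Also $\|\mu\|^2\sim g\chi^2_{p_\gamma}$, independently of $(v,Z)$. Under $\mathbb Q$ the corresponding density is

$$(1-\kappa)^{-n/2}\exp\left\{-\frac{\kappa\|Zv\|^2}{2(1-\kappa)}\right\}.\tag{A.2}$$

Under $\mathbb P$, Bartlett's decomposition represents $|A|$ as a product of $\chi^2_{n-i}$ variables, $0\le i<p_\gamma$. Outside a negligible event, each is within a factor $1\pm\epsilon$ of its mean. Moreover, $\|Zv\|^2$ has the law of $\|\xi\|^2/(\xi^TA^{-1}\xi)$ for an independent standard normal $\xi$, which is $\chi^2_{n-p_\gamma+1}$. So the logarithm of (A.1) is

$$\frac n2\left\{\int_0^\kappa\log(1-x)\,dx-\kappa\log(1-\kappa)\right\}+o_e(n)=-\frac n2\{\log(1-\kappa)+\kappa\}+o_e(n).$$

The logarithm of (A.2) has the same expansion.

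Adjoin to $\mathbb Q$ a variable that, given $\gamma$, has the law of $\|\mu\|$ and is independent of everything else. The two conditional laws of $Y$ are then normal with identity covariance. Their means are $\|\mu\|Zv/\|Zv\|$ and $\sqrt{g\kappa/(1-\kappa)}\,Zv$, which differ in norm by $o_e(\sqrt n)$. Hence the joint log density ratio is $o_e(n)$ under $\mathbb P$.

For every $\epsilon>0$ and every event $E$, it follows that $\mathbb P(E)\le e^{\epsilon n}\mathbb Q(E)+e^{-c(\epsilon)n}$ for large $n$. This proves the first assertion.

For the second, let $L$ be the ratio of the $\mathbb P$ density of $(Z,Y)$ to its $\mathbb Q$ density. Both $\mathbb P(L<e^{-\epsilon n})$ and $\mathbb Q(L>e^{\epsilon n})$ are at most $e^{-\epsilon n}$. Apply the first assertion to the latter event. ∎

We work under $\mathbb Q$ until Section A.5. Put

$$\eta=\frac Y{\sqrt{1+g\kappa}},\qquad b=\frac{\kappa(1+g)}{1+g\kappa}\in(\kappa,1),\qquad a=\sqrt{b-\kappa}.$$

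Given $v$, the $\eta_i$ are standard normal, and row $i$ satisfies $Z_i\mid\eta_i\sim N(a\eta_iv,I_p-bvv^T)$. Relative to the standard normal law, $(Z_i,\eta_i)$ has density $\ell(Z_i^Tv,\eta_i)$, where

$$\ell(z,y)=(1-b)^{-1/2}\exp\left\{\frac{a^2y^2}{2b}-c_b\Big(z-\frac{ay}b\Big)^2\right\},\qquad c_b=\frac b{2(1-b)}.$$

Let $\rho$ be the law of $v$. Suppose that we observe the first $m$ pairs $(Z_i,\eta_i)$ together with $w=\sqrt\tau\,v+\xi$, where $\xi$ is independent standard normal noise. Denote posterior expectation by $\langle\cdot\rangle$, and define

$$F(m,\tau)=\log\int\prod_{i\le m}\ell(Z_i^Tx,\eta_i)\,e^{\sqrt\tau w^Tx-\tau/2}\rho(dx),$$

$$D(m,\tau)=EF(m,\tau),\qquad q(m,\tau)=E\|\langle x\rangle\|^2.$$

The function $D$ is a Kullback–Leibler divergence, so it is nonnegative. The function $q$ takes values in $[0,1]$ and is nondecreasing in $\tau$. The identity in Section 2.2 gives $\partial_\tau D=q/2$.

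### A.2 Concentration

**Lemma A.2.** For any sequences $m\le n$ and $\tau=O(n)$, we have $F(m,\tau)=D(m,\tau)+o_e(n)$.

*Proof.* We first show that every sequence of 1-Lipschitz functions $f$ on the unit sphere satisfies

$$f(v)=Ef(v)+o_e(1).\tag{A.3}$$

Concentration on the sphere of $S_\gamma$ (Ledoux 2001) gives $f(v)=\bar f(\gamma)+o_e(1)$, where $\bar f(\gamma)=E\{f(v)\mid\gamma\}$.

For nested models $\delta\subset\delta'$, couple the two uniform directions by projecting the one in $S_{\delta'}$ onto $S_\delta$ and normalizing. Their mean squared distance is at most $2(1-p_\delta/p_{\delta'})$, a bound that also holds for empty $\delta$. Passing through the union of two models gives

$$|\bar f(\gamma)-\bar f(\delta)|\le\{8d_H(\gamma,\delta)/p_\gamma\}^{1/2},$$

where $d_H$ is the Hamming distance. This bound does not involve $\Sigma$.

Let $\mathcal A$ be a set of models with probability at least $1/2$. The Doob martingale of $d_H(\gamma,\mathcal A)$ has increments bounded by 1 and total conditional variance at most $k$. Chebyshev's inequality bounds its mean by $\sqrt{2k}$. Freedman's (1975) inequality bounds the probability of a deviation of size $x$ by $2\exp\{-x^2/(2k+2x/3)\}$. Thus $d_H(\gamma,\mathcal A)=o_e(n)$. Taking for $\mathcal A$ the sets on which $\bar f$ is at most, and at least, its median proves (A.3).

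Next, with $Z$ and $\eta$ restricted to $m$ rows, write $F=\text{constant}+a^2\|\eta\|^2/(2b)+G-H$, where the constant is $O(n)$ and

$$G=\log\int e^{\sqrt\tau w^Tx}\rho(dx),\qquad H=-\log\int e^{-c_b\|Zx-a\eta/b\|^2+\sqrt\tau w^Tx-G}\rho(dx)\ge0.$$

Jensen's inequality gives $c_b\langle\|Zx-a\eta/b\|^2\rangle\le H$. Differentiating in $(Z,\eta,w)$ then gives $\|\nabla H\|^2\le C(n+H)$. Hence $\|\eta\|$, $G/\sqrt n$, and $\sqrt{n+H}$ are $C$-Lipschitz functions of the data. Their means are $O(\sqrt n)$, because $0\le EG\le\tau$ and $EF\ge0$.

The design can be represented as

$$Z=\tilde Z+\{a\eta-(1-\sqrt{1-b})\tilde Zv\}v^T,$$

with $(\tilde Z,\eta,\xi)$ standard normal and independent of $v$. For fixed $v$ the data are a $C$-Lipschitz function of these normal variables. Gaussian concentration therefore places each of the three functions within $o_e(\sqrt n)$ of its conditional mean given $v$.

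Replacing $v$ by $v'$ changes the data by at most $C\sqrt n\|v-v'\|$ in root mean square. So (A.3) applies to the conditional means after division by $C\sqrt n$. Each of the three functions thus equals its mean plus $o_e(\sqrt n)$ and has variance $o(n)$. The lemma follows. ∎

### A.3 Adding One Row

Define the increasing convex function $\Psi(q)=-\{\kappa q+\log(1-bq)\}/2$ on $[0,1]$, and put

$$\Delta(m,\tau)=|D(m+1,\tau)-D(m,\tau)-\Psi\{q(m,\tau)\}|.$$

**Lemma A.3.** For every fixed $K$, $\max_{m<n}\int_0^{Kn}\Delta(m,\tau)\,d\tau=o(n)$.

*Proof.* Let $m=m_n$ attain the maximum. By Helly's theorem, any subsequence has a further subsequence along which $q(m,nt^2)$ converges pointwise to a monotone function $\bar q(t)$. Along it, Lemma A.2 gives

$$F(m,nt^2)-F(m,0)=n\int_0^tx\bar q(x)\,dx+o_e(n).$$

Fix a continuity point $t>0$ of $\bar q$, and set $q_0=\bar q(t)$ and $\tau=nt^2$. Apply Lemma 1 with $V=\sqrt n\,v$, and then (F2). The inner product of two posterior draws of $v$ converges in probability to $q_0$.

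Let $(z,y)\in\mathbb R^p\times\mathbb R$ be standard normal and independent of the data, and put $U=\langle\ell(z^Tx,y)\rangle$. This is the predictive density ratio of the next row, so

$$D(m+1,\tau)-D(m,\tau)=E(U\log U).$$

For fixed $y$, the function $\ell(\cdot,y)$ is bounded and continuous. The $r$th moment of $U$ is therefore the expectation of a bounded continuous function of the Gram matrix of $r$ posterior draws. It follows that $U$ converges in law to

$$U_0=E\{\ell(\sqrt{q_0}N+\sqrt{1-q_0}N',y)\mid N\},$$

where $N,N'$ are independent standard normal variables. The variable $U_0$ is the density ratio of $N(\sqrt{q_0}\,ay,1-bq_0)$ to $N(0,1)$, evaluated at $N$. Hence

$$E(U\log U\mid y)\to\{q_0a^2y^2-bq_0-\log(1-bq_0)\}/2.$$

By Jensen's inequality, the left side lies between 0 and $\{a^2y^2-b-\log(1-b)\}/2$. Integrating over $y$ shows that $\Delta(m,nt^2)\to0$ and that $\Delta\le\Psi(1)$. The convergence holds for almost every $t$, so dominated convergence completes the proof. ∎

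### A.4 Interpolation

Put $\bar r=2\Psi'(1)$. Extending the formula for $\Psi$ to all $q<1/b$, define the convex function

$$\Psi^*(r)=\sup_{q<1/b}\{rq/2-\Psi(q)\}=\tfrac12\Lambda\{(r+\kappa)/b\}.$$

We claim that

$$D(n,0)=\max_{0\le r\le\bar r}\{D(0,nr)-n\Psi^*(r)\}+o(n).\tag{A.4}$$

For $r\in[0,\bar r]$ and $q=q(m,\tau)$, the identity $\partial_\tau D=q/2$ gives

$$|D(m+1,\tau)-D(m,\tau+r)-\Psi(q)+rq/2|\le\Delta(m,\tau)+\bar r\{q(m,\tau+\bar r)-q(m,\tau)\}.\tag{A.5}$$

The last term has integral at most $\bar r^2$ in $\tau$. By Lemma A.3, the right side has integral $o(n)$ over $[0,(\bar r+1)n]$, uniformly in $m$.

Fix $\epsilon\in(0,1)$ and draw $\tau_n$ uniformly from $[0,\epsilon n]$. Working backward from $m=n-1$, set $q_m=q(m,\tau_{m+1})$ and $\tau_m=\tau_{m+1}+r_m$. We use two choices: a constant $r_m=r$, and $r_m=2\Psi'(q_m)$.

For either choice, $r_m\in[0,\bar r]$ is a nondecreasing function of $\tau_{m+1}$. Each $\tau_m$ is therefore a function of $\tau_n$ with difference quotients at least 1, and so has density at most $1/(\epsilon n)$. Summing (A.5) over $m$ gives

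$$D(n,\tau_n)=D\Big(0,\tau_n+\sum_mr_m\Big)-\sum_m\{r_mq_m/2-\Psi(q_m)\}+\text{error},$$

where the mean absolute error is $o(n)$. Removing $\tau_n$ from both arguments changes the equation by at most $\epsilon n$.

With the first choice, each summand is at most $\Psi^*(r)$. This gives the lower bound in (A.4), uniformly in $r$. With the second choice, each summand equals $\Psi^*(r_m)$, and by convexity the sum is at least $n\Psi^*(n^{-1}\sum_mr_m)$. This gives the upper bound. Letting $\epsilon\to0$ proves (A.4).

### A.5 Return to the *g* Prior

For a random vector $V$, let $\mathcal K(V)$ be the Kullback–Leibler divergence of $V+\xi$ from $\xi$, and let $G_V$ be the corresponding log density ratio. The function $G_V$ is convex, and its gradient is the posterior mean of $V$. For any coupling of $V_0$ and $V_1$, nonnegativity of divergence, convexity, and the Cauchy–Schwarz inequality give

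$$\mathcal K(V_1)\ge EG_{V_0}(V_1+\xi)\ge\mathcal K(V_0)-\{E\|V_0\|^2\,E\|V_1-V_0\|^2\}^{1/2}.$$

Apply this in both directions to $\sqrt{n\kappa h}\,v$ and $(h\chi^2_{p_\gamma})^{1/2}v$. The second vector is the signal in the population problem, and the mean squared distance between the two is $o(n)$. Now $\mathcal K(V)$ equals $E\|V\|^2/2$ minus the mutual information between $V$ and $V+\xi$. Hence, uniformly for bounded $h$,

$$D(0,n\kappa h)=\frac{n\kappa}2\{h-\log(1+h)\}-\mathcal I_n(h)+o(n).$$

Substitute $r=\kappa h$ in (A.4), noting that $\bar r/\kappa\ge g$. With $t=(1+h)/(1+g)$ we have $(r+\kappa)/b=t(1+g\kappa)$, and

$$\Lambda\{t(1+g\kappa)\}-\kappa\{h-\log(1+h)\}=(1-\kappa)\Lambda(t)-\log(1+g\kappa)+\kappa\log(1+g).$$

Therefore

$$D(n,0)=\frac n2\log(1+g\kappa)-\frac k2\log(1+g)-J_n(g)+o(n).$$

Under $\mathbb P$ the matrix $Z$ is standard normal. Lemmas A.1 and A.2 thus give

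$$\log\frac{p(Y\mid X)}{N\{Y\mid0,(1+g\kappa)I_n\}}=F(n,0)+o_e(n)=D(n,0)+o_e(n).$$

Since $\|Y\|^2=n(1+g\kappa)+o_e(n)$, this is (4). Finally,

$$\log p(Y\mid X,\mathcal M_\gamma)=-\frac n2\log(2\pi e)-\frac k2\log(1+g)+o_e(n),$$

and Bayes's rule gives the first form of the theorem. ∎

## APPENDIX B: PROOF OF THEOREM 3

Fix $m\ge2$. Let $\gamma^1=\gamma$, and let $\gamma^2,\dots,\gamma^m$ be independent posterior draws. We will count the predictors omitted by all $m$ models.

### B.1 Removing One Predictor

Fix $j$. Let $\delta^l$ be $\gamma^l$ with coordinate $j$ deleted, and let $\mathcal D$ consist of $Y$ and all columns of $X$ except $X_j$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws given $\gamma_j=0$ and $\gamma_j=1$. In this appendix, $\langle\cdot\rangle$ denotes averaging over independent draws from the $\mathbb P_0$ posterior of $\delta^1$ given $\mathcal D$.

Adding a column $z$ to a model with $p_\delta<n$ multiplies its marginal likelihood by

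$$L_\delta(z)=(1+g)^{-1/2}e^{sT_\delta^2/2},\qquad T_\delta=\frac{z^Te_\delta}{\|(I_n-P_\delta)z\|}.$$

For $p_\delta\ge n$ the factor is $L_\delta=1$. Let $E_z$ denote integration over $z\sim N(0,I_n)$. The law of $(\mathcal D,\delta^1)$ under $\mathbb P_1$ has density $E_zL_{\delta^1}$ relative to its law under $\mathbb P_0$.

Fix $s_1\in(s,1)$. Call $\delta$ *tame* if $p_\delta<n$ and $s\|e_\delta\|^2\le s_1(n-p_\delta)$. The even moments of a coordinate of a uniform vector on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are at most those of $N(0,1)$. So tame models satisfy

$$E_zL_\delta^r\le(1-rs_1)^{-1/2},\qquad1\le r<1/s_1.\tag{B.1}$$

Given $\delta^1$ with $p_{\delta^1}<n$, the variable $\|e_{\delta^1}\|^2$ is $\chi^2_{n-p_{\delta^1}}$ under $\mathbb P_0$. Under $\mathbb P_1$, one of its squared normal components is multiplied by $1+g$. In both cases $\delta^1$ is tame outside a negligible event.

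This has two consequences. First, by (B.1) with $r=1$, events determined by $(\mathcal D,\delta^1)$ that are negligible under $\mathbb P_0$ are also negligible under $\mathbb P_1$. Second, the variable

$$\Theta_1=E_z\langle L_\delta\,1\{\delta\text{ is not tame}\}\rangle$$

has $\mathbb P_0$ expectation equal to $\mathbb P_1(\delta^1\text{ is not tame})$. Hence $\Theta_1=o_e(1)$.

### B.2 The Limiting Likelihood Ratio

Put $\varrho=g_*/g$. For draws $\delta,\delta'$, consider the Gram matrix of $(e_{\delta^1},e_\delta,e_{\delta'})/\sqrt{n-k}$ and the three model sizes divided by $n$. Let $d_0$ be their total absolute deviation from the values 1 on the diagonal, $\varrho$ off the diagonal, and $\kappa$ for the sizes. Put $\Theta_2=\langle\min(1,d_0)\rangle$.

Under $\mathbb P_0$ we have the original problem with $p-1$ predictors. Thus (8), (F1), and (F2) give $\Theta_2=o_e(1)$ under $\mathbb P_0$, and hence unconditionally.

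Consider any deterministic sequence of values of $(\mathcal D,\delta^1)$ along which $\Theta_1+\Theta_2\to0$. With $z$ standard normal, the statistics $T$ for $\delta^1$ and any fixed number of draws converge jointly to standard normal variables with common correlation $\varrho$. Represent these as $\sqrt\varrho\,N+\sqrt{1-\varrho}\,N_l$, with $N$ and the $N_l$ independent standard normal variables.

After truncating $L$ at a fixed level, all joint moments of $(L_{\delta^1},\langle L_\delta\rangle)$ converge. By (B.1) and $\Theta_1\to0$, the limiting mean truncation error vanishes as the level grows. Hence

$$(L_{\delta^1},\langle L_\delta\rangle)\Rightarrow(L_\infty,\bar L),\tag{B.2}$$

with the first coordinate uniformly integrable. Here

$$L_\infty=(1+g)^{-1/2}\exp\{s(\sqrt\varrho\,N+\sqrt{1-\varrho}\,N_1)^2/2\},\qquad\bar L=E(L_\infty\mid N).$$

Since $1-s(1-\varrho)=(1+g_*)/(1+g)$, a Gaussian integral gives

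$$\bar L=(1+g_*)^{-1/2}e^{s_*N^2/2}.$$

This is the likelihood ratio of the scalar problem at level $g_*$.

### B.3 Counting Omitted Predictors

Put $\alpha=\omega/(1-\omega)$ and

$$a_m=(1-\omega)E(1+\alpha\bar L)^{1-m}=E\{1-\zeta_{s_*}(W)\}^m.$$

The joint density of $(X,Y,\gamma^1,\dots,\gamma^m)$ is

$$p(X)\,p(Y\mid X)^{1-m}\prod_{l=1}^mp(\mathcal M_{\gamma^l})\,p(Y\mid X,\mathcal M_{\gamma^l}).$$

As a function of $X_j$, the marginal likelihood $p(Y\mid X)$ is proportional to $1+\alpha\langle L_\delta(X_j)\rangle$. Let $\mathcal F_j$ be generated by $(\mathcal D,\delta^1,\dots,\delta^m)$. Given $\mathcal F_j$, the odds that $(\gamma^1_j,\dots,\gamma^m_j)$ equals $(1,0,\dots,0)$ rather than $(0,\dots,0)$ are

$$\frac{E_z\{\alpha L_{\delta^1}(1+\alpha\langle L_\delta\rangle)^{1-m}\}}{E_z(1+\alpha\langle L_\delta\rangle)^{1-m}}=\frac{a_{m-1}}{a_m}-1+o_e(1).$$

The equality follows from (B.2), which holds along every sequence with $\Theta_1+\Theta_2\to0$, and from $\Theta_1+\Theta_2=o_e(1)$.

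Consequently the bounded variables

$$U_j=1\{\gamma^2_j=\dots=\gamma^m_j=0\}-\frac{a_{m-1}}{a_m}1\{\gamma^1_j=\dots=\gamma^m_j=0\}$$

satisfy $E(U_j\mid\mathcal F_j)=o_e(1)$, uniformly in $j$ by symmetry. Every $U_i$ with $i\ne j$ is $\mathcal F_j$-measurable. So (F1) and a union bound give $\max_j|E(U_j\mid U_1,\dots,U_{j-1})|=o_e(1)$. Azuma's inequality then gives $\sum_jU_j=o_e(n)$.

By (F2) and induction from $a_1=1-\omega$, the number of predictors omitted by all $m$ models is $pa_m+o_e(n)$. Take conditional expectations given $(X,Y)$, and also given $(X,Y,\gamma)$. For every $m\ge1$ we obtain

$$\frac1p\sum_j(1-\hat\gamma_j)^m=a_m+o_e(1),\qquad\frac1p\sum_j(1-\gamma_j)(1-\hat\gamma_j)^{m-1}=a_m+o_e(1).$$

These are the corresponding moments of $(\Gamma,\zeta_{s_*}(W))$. Uniform approximation by polynomials completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 5

Set $B(\delta,h)=1$ when $p_\delta\ge n$. Then $B(\delta,h)$ is the density of $Y/\|Y\|$ given $X$ under $(\delta,h)$, relative to the uniform law. The true density is therefore

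$$M=\sum_\delta p(\mathcal M_\delta)B(\delta,g).$$

With $b$ as in Appendix A and $\epsilon>0$ small, define

$$\mathcal T_\epsilon=\{\delta:|p_\delta/n-\kappa|\le\epsilon,\ |R_\delta^2-b|\le\epsilon\}.$$

Inequalities involving the data are asserted outside negligible events. The true model lies in $\mathcal T_\epsilon$. By (F1), this set carries at least half of $M$ and at least half of the posterior $p(\mathcal M_\delta\mid Y)$. In particular, (12) gives $\hat M\ge e^{-o(n)}M$.

For $p_\delta<n$, put

$$\bar w(\delta)=\binom p{p_\delta}^{-1}\max_{h\ge0}B(\delta,h),$$

so that $\nu(\delta)\le\bar w(\delta)/\hat M$.

### C.1 Models Outside $\mathcal T_\epsilon$

For nonempty $\delta$, the function $B(\delta,\cdot)$ is unimodal, with mode given by

$$1+h=\max\left\{1,\ \frac{R_\delta^2(n-p_\delta)}{(1-R_\delta^2)p_\delta}\right\}.\tag{C.1}$$

Given $(X,\mu)$, a model with $p_\delta<n$ has $\|e_\delta\|\le e^{-p}$ with probability at most $e^{-p}$. A union bound over the $2^p$ models, together with $\|Y\|^2\le Cn$, shows that all the modes satisfy $\log(1+h)\le3p-1$.

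Define a reference law $\tilde{\mathbb P}$ with the same design distribution. Under it, the model size is uniform on $\{0,\dots,\min(p,n-1)\}$, the model $\delta$ is uniform given its size, $\log(1+h)$ is uniform on $[0,3p]$, and $Y\sim N(0,I_n+hP_\delta)$. Let $\tilde w(\delta)$ be the reference probability of $\delta$ times its integrated Bayes factor. By (13), $\bar w(\delta)\le Cn^3\tilde w(\delta)$.

We now construct a test from the statistics $t_j=X_j^TY/\|Y\|$. Under either $\mathbb P$ or $\tilde{\mathbb P}$, condition on the generating model $\delta$, with $p_\delta<n$, and on $R_\delta^2$. The $t_j$ outside $\delta$ are independent standard normal variables. Those inside $\delta$ form the vector $R_\delta(X_\delta^TX_\delta)^{1/2}U$, where $U$ is an independent uniform unit vector. This vector is spherically symmetric, with squared length $R_\delta^2\chi_n^2$.

Hence, if $(p_\delta/n,R_\delta^2)\to(\kappa',b')$, the empirical law of the $t_j$ is within $o_e(1)$, in bounded Lipschitz distance, of

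$$H_{\kappa',b'}=(1-\kappa'/\lambda)N(0,1)+(\kappa'/\lambda)N(0,b'/\kappa').$$

This is read as $N(0,1)$ when $\kappa'=0$, and it is continuous in $(\kappa',b')$. A centered normal scale mixture determines its mixing law, and $b/\kappa>1$. So $H_{\kappa',b'}=H_{\kappa,b}$ only if $(\kappa',b')=(\kappa,b)$.

Let $E_n$ be the event that the empirical law lies in a small fixed ball about $H_{\kappa,b}$. By compactness, the ball can be chosen so that $E_n\cap\{\delta\notin\mathcal T_\epsilon\}$ is negligible under $\tilde{\mathbb P}$. The complement of $E_n$ is negligible under $\mathbb P$. Since $E_n$ and $\mathcal T_\epsilon$ depend only on $(X,Y/\|Y\|)$,

$$E\Big\{1_{E_n}\sum_{\delta\notin\mathcal T_\epsilon}\tilde w(\delta)/M\Big\}=\tilde{\mathbb P}(E_n,\ \delta\notin\mathcal T_\epsilon).$$

Markov's inequality and $\hat M\ge e^{-o(n)}M$ now give

$$\nu(\delta\notin\mathcal T_\epsilon)=o_e(1).\tag{C.2}$$

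### C.2 Models Inside $\mathcal T_\epsilon$

Below, $\epsilon'>0$ can be made arbitrarily small by decreasing $\epsilon$. The function $n^{-1}\log B$ is continuous in $(p_\delta/n,R_\delta^2,h)$. At $(\kappa,b)$ its mode (C.1) is $h=g$.

By Stirling's formula, there is therefore a constant $A_0$ such that both $\bar w(\delta)$ and $p(\mathcal M_\delta)B(\delta,g)$ lie between $e^{n(A_0-\epsilon')}$ and $e^{n(A_0+\epsilon')}$ on $\mathcal T_\epsilon$. Condition (12) then gives

$$\bar w(\delta)/\hat M\le e^{3\epsilon'n}/|\mathcal T_\epsilon|,\qquad\delta\in\mathcal T_\epsilon.\tag{C.3}$$

Fix $\epsilon_1>0$. By continuity and unimodality, there is a $c>0$, the same for all small $\epsilon$, such that $B(\delta,h)\le e^{-cn}\max_{h'}B(\delta,h')$ whenever $\delta\in\mathcal T_\epsilon$ and $|h-g|>\epsilon_1$. Choosing $3\epsilon'<c$ and using (C.2) and (C.3) gives $\nu(|h-g|>\epsilon_1)=o_e(1)$.

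The probabilities $p(\mathcal M_\delta\mid Y)$ are proportional to $p(\mathcal M_\delta)(1+g)^{-p_\delta/2}\exp(sR_\delta^2\|Y\|^2/2)$. They vary over $\mathcal T_\epsilon$ by a factor of at most $e^{\epsilon'n}$, and their sum there is at least $1/2$. By (C.3),

$$\nu(\delta)\le e^{5\epsilon'n}p(\mathcal M_\delta\mid Y),\qquad\delta\in\mathcal T_\epsilon.\tag{C.4}$$

Let $f(\delta)$ be either $e_\delta$ or the indicator vector of the predictors omitted by $\delta$. In both cases $\|f(\delta)\|^2\le Cn$. By (8) and Section B.3, there is a constant $c_f$ such that two posterior draws satisfy $f(\delta)^Tf(\delta')=nc_f+o_e(n)$. By Markov's inequality, the pairs that deviate from $nc_f$ by more than $\epsilon_1n$ have product posterior mass at most $e^{-cn}$, where $c$ does not depend on $\epsilon$.

Choose $10\epsilon'<c$. By (C.2) and (C.4), these pairs still have mass $o_e(1)$ when one or both draws come from $\nu$. Expanding the square, and recalling that $\epsilon_1$ is arbitrary, gives

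$$\Big\|\sum_\delta\{\nu(\delta)-p(\mathcal M_\delta\mid Y)\}f(\delta)\Big\|^2=o_e(n).$$

For the indicator vector, this is the assertion about inclusion probabilities. For $e_\delta=Y-P_\delta Y$, it combines with the concentration of $h$ to give the assertion about $\hat\mu_\nu$. This proves (a).

### C.3 The Zellner–Siow Prior

The prior mass of $[0,g+d]$ is $\exp[-n/\{2(g+d)\}+o(n)]$. Since $M$ is the true density of $Y/\|Y\|$, this mass bounds the expectation of $\hat M\nu(h\le g+d)/M$. Markov's inequality gives

$$\hat M\,\nu(h\le g+d)\le M\exp\left\{-\frac n{2(g+d)}+o_e(n)\right\}.$$

At $(\kappa,b)$, the derivative of $n^{-1}\log B$ in $h$ vanishes at $g$. Hence $B(\delta,g+2d)\ge e^{-(Cd^2+\epsilon')n}B(\delta,g)$ on $\mathcal T_\epsilon$. Restrict the sum and integral defining $\hat M$ to $\delta\in\mathcal T_\epsilon$ and $h\in[g+2d,g+2d+1/n]$. Using (13), we obtain

$$\hat M\ge M\exp\left\{-\frac n{2(g+2d)}-(Cd^2+\epsilon')n-o(n)\right\}.$$

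Choose $d$ so small that $d/\{2(g+d)(g+2d)\}>Cd^2$, and then take $\epsilon'$ smaller than the difference. The ratio of the two bounds is exponentially small, which proves (b). ∎

## REFERENCES

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019), "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," *Proceedings of the National Academy of Sciences*, 116, 5451–5460.

Barbier, J., and Macris, N. (2019), "The Adaptive Interpolation Method: A Simple Scheme to Prove Replica Formulas in Bayesian Inference," *Probability Theory and Related Fields*, 174, 1133–1185.

Berger, J. O., Ghosh, J. K., and Mukhopadhyay, N. (2003), "Approximations and Consistency of Bayes Factors as Model Dimension Grows," *Journal of Statistical Planning and Inference*, 112, 241–258.

Cui, W., and George, E. I. (2008), "Empirical Bayes vs. Fully Bayes Variable Selection," *Journal of Statistical Planning and Inference*, 138, 888–900.

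Fan, Z., Ko, J., Loureiro, B., Lu, Y. M., and Shen, Y. (2025), "Dynamical Mean-Field Analysis of Adaptive Langevin Diffusions: Replica-Symmetric Fixed Point and Empirical Bayes," arXiv:2504.15558.

Freedman, D. A. (1975), "On Tail Probabilities for Martingales," *The Annals of Probability*, 3, 100–118.

George, E. I., and Foster, D. P. (2000), "Calibration and Empirical Bayes Variable Selection," *Biometrika*, 87, 731–747.

Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Guo, D., and Verdú, S. (2005), "Randomly Spread CDMA: Asymptotics via Statistical Physics," *IEEE Transactions on Information Theory*, 51, 1983–2010.

Guo, D., Wu, Y., Shamai, S., and Verdú, S. (2011), "Estimation in Gaussian Noise: Properties of the Minimum Mean-Square Error," *IEEE Transactions on Information Theory*, 57, 2371–2385.

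Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence, RI: American Mathematical Society.

Liang, F., Paulo, R., Molina, G., Clyde, M. A., and Berger, J. O. (2008), "Mixtures of *g* Priors for Bayesian Variable Selection," *Journal of the American Statistical Association*, 103, 410–423.

Moreno, E., Girón, J., and Casella, G. (2015), "Posterior Model Consistency in Variable Selection as the Model Dimension Grows," *Statistical Science*, 30, 228–241.

Mourrat, J.-C. (2020), "Hamilton–Jacobi Equations for Finite-Rank Matrix Inference," *The Annals of Applied Probability*, 30, 2234–2260.

Obuchi, T., Nakanishi-Ohno, Y., Okada, M., and Kabashima, Y. (2018), "Statistical Mechanical Analysis of Sparse Linear Regression as a Variable Selection Problem," arXiv:1805.11259.

Reeves, G., and Pfister, H. D. (2019), "The Replica-Symmetric Prediction for Random Linear Estimation With Gaussian Matrices Is Exact," *IEEE Transactions on Information Theory*, 65, 2252–2283.

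Sáenz, M., and Sur, P. (2026), "Characterizing Finite-Dimensional Posterior Marginals in High-Dimensional GLMs via Leave-One-Out," arXiv:2601.00091.

Scott, J. G., and Berger, J. O. (2010), "Bayes and Empirical-Bayes Multiplicity Adjustment in the Variable-Selection Problem," *The Annals of Statistics*, 38, 2587–2619.

Shang, Z., and Clayton, M. K. (2011), "Consistency of Bayesian Linear Model Selection With a Growing Number of Parameters," arXiv:1102.0826.

Sparks, D. K., Khare, K., and Ghosh, M. (2015), "Necessary and Sufficient Conditions for High-Dimensional Posterior Consistency Under *g*-Priors," *Bayesian Analysis*, 10, 627–664.

Talagrand, M. (2011), *Mean Field Models for Spin Glasses*, Vol. I, Berlin: Springer.

Wang, M., and Maruyama, Y. (2016), "Consistency of Bayes Factor for Nonnested Model Selection When the Model Dimension Grows," *Bernoulli*, 22, 2080–2100.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016), "On the Computational Complexity of High-Dimensional Bayesian Variable Selection," *The Annals of Statistics*, 44, 2497–2532.

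Zellner, A. (1986), "On Assessing Prior Distributions and Bayesian Regression Analysis With *g*-Prior Distributions," in *Bayesian Inference and Decision Techniques*, eds. P. K. Goel and A. Zellner, Amsterdam: North-Holland, pp. 233–243.

Zellner, A., and Siow, A. (1980), "Posterior Odds Ratios for Selected Regression Hypotheses," in *Bayesian Statistics*, eds. J. M. Bernardo et al., Valencia: University of Valencia Press, pp. 585–603.
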